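# Serial Dependence Limits the Useful Cross-section in Spatial Lag Models with Time-lagged Effects and Grouped Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the coefficients of a spatial lag model with time-lagged effects can be estimated from $N$ units and $T$ periods. Instruments are shared within $G\le N/2$ independent groups, and errors are centred and independent across small cells given the group shocks. First-stage coefficients are unknown, unit-specific and bounded in mean square. Serial dependence is restricted through functional dependence measures of order at least eight, whose tail sums decay like $m^{-\alpha}$ with $\alpha\ge1/2$. Over this class, no estimator converges uniformly faster than
$$(NT)^{-1/2}+G^{-1/2}T^{-3/2-\alpha}+T^{-1-3\alpha}.$$
A median of instrumental variable estimators attains this rate if $\alpha<1$ or $G\le T^2$. In these cases, root-$NT$ estimation is possible if and only if $N=O(\min\{GT^{2+2\alpha},T^{1+6\alpha}\})$.

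*Key words:* Spatial dynamic panel; Minimax lower bound; Functional dependence; Incidental parameters; Instrumental variables.

*JEL classification:* C31; C33; C36.

## 1 Introduction

Spatial panels often have many more units than periods, and one hopes that the extra units compensate for a short time series. Lam and Qian (n.d.) study a model in which the contemporaneous and time-lagged spatial weight matrices are unknown linear combinations of specified ones. They control serial dependence by the functional dependence measure of Wu (2005), with $L^{2w}$ tail sums of order $m^{-\alpha}$. For an estimator based on instruments they state the rate
$$T^{-1/2}N^{-1/2+1/(2w)}\log^{1/2}(T\vee N),\tag{1.1}$$
under conditions that include $N=o(T^{w/4-1/2}\log^{w/4}T)$. Cen et al. (2025) obtain the same rate in a varying-coefficient model. This rate keeps improving with $N$ and does not involve $\alpha$.

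The model has fewer instrument columns than parameters. It is identified through unit-by-unit moment conditions, so the first-stage coefficients are incidental parameters. Fernández-Val and Lee (2013) remove the leading $1/T$ bias of fixed effects GMM under geometric mixing, with $N$ proportional to $T$. Nakamura and Steinsson (2014) estimate unit exposures to a shared instrument, and Arkhangelsky and Korovkin (2021) learn unit weights from an initial part of the sample. Ablay et al. (2026) ask when the cross-section adds precision for responses to aggregate shocks. Impossibility results for many instruments, such as that of Mikusheva and Sun (2022), concern weak identification. We know of no earlier result that determines how much of the bias is irremovable when identification is strong and dependence decays polynomially.

We answer this question for a version of the Lam–Qian model with $G$ groups of units sharing an instrument. Under the assumptions of Section 3.1, which include $\alpha\ge1/2$, and provided that $\alpha<1$ or $G\le T^2$, the minimax rate is
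$$(N_{\rm eff}T)^{-1/2},\qquad N_{\rm eff}=\min\{N,\;GT^{2+2\alpha},\;T^{1+6\alpha}\}.$$
Thus a group is worth at most $T^{2+2\alpha}$ units, and the whole panel at most $T^{1+6\alpha}$. Below these limits the factor $N^{1/(2w)}\log^{1/2}(T\vee N)$ in (1.1) can be removed. Far enough above them, no estimator attains (1.1) uniformly over the class. The limit $T^{1+6\alpha}$ comes from two mixtures of admissible models that have opposite spatial coefficients and exactly the same distribution of the data.

Several ingredients are borrowed. The lower bound uses normal first-stage coefficients, as in Chamberlain and Imbens (2004), and is related to the non-identification under normality found by Reiersøl (1950). It also uses shocks that are announced in advance, as in Leeper et al. (2013). The estimator combines split-sample instruments (Angrist and Krueger, 1995) with a median of just-identified estimators (Han, 2008).

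Section 2 gives the model and the estimator. Section 3 states the assumptions and results, and explains what remains open. The Appendix contains the proofs.

## 2 Methodology

### 2.1 The model

For known $N\times N$ matrices $W_{01},\dots,W_{0M}$ with zero diagonals, let
$$y_t=\mu+\sum_{j=0}^p\sum_{m=1}^M\delta_{jm}W_{0m}y_{t-j}+X_t\beta+\epsilon_t .\tag{2.1}$$
We observe $y_{1-p},\dots,y_T$, together with $N\times K$ matrices of covariates $X_t$ and instruments $B_t$ for $1\le t\le T$. The fixed effects $\mu$ are unrestricted.

Let $x_{t,i}$ be the $i$th row of $X_t$, written as a column. Let $z_{t,i}$ stack the variables $(W_{0m}y_{t-j})_i$ and $x_{t,i}$, and let $\theta$ stack the $\delta_{jm}$ and $\beta$. Then
$$y_{t,i}=\mu_i+z_{t,i}^\top\theta+\epsilon_{t,i}.$$
The units are divided into $G$ known groups, and unit $i$ has the instrument $b_{t,g(i)}\in\mathbb R^K$ of its group $g(i)$. The weight matrices may link different groups. The case $G=1$ is an aggregate instrument, and $G\asymp N$ corresponds to local instruments.

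### 2.2 Median estimation over lags

Fix an integer $k_0$ and write $\tilde U_t=U_t-U_{t-k_0}$, which removes the fixed effects. Define the sets of integers
$$\mathcal T=\{t:k_0<t\le T/2\},\qquad \mathcal H=\{h:T/4\le h\le T/2\}.$$
For $h\in\mathcal H$, let $\hat\theta_h$ solve the linear system
$$\sum_{i=1}^N\sum_{t\in\mathcal T}\tilde z_{t,i}\,\tilde b_{t,g(i)}^\top\tilde b_{t+h,g(i)}\,\big(\tilde y_{t+h,i}-\tilde z_{t+h,i}^\top\hat\theta_h\big)=0,\tag{2.2}$$
with $\hat\theta_h=0$ if the system is singular. Here $\tilde z_{t,i}\tilde b_{t,g(i)}^\top$ is a crude estimate of the first stage of unit $i$, and it is used $h$ periods later. Our estimator $\hat\theta$ is the coordinatewise median of $\{\hat\theta_h:h\in\mathcal H\}$.

We take the median because a few lags can be badly biased. For example, let $\xi_t,e_t$ be independent standard normal variables, put $\kappa=h^{-\alpha}$, and take
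$$b_t=\xi_t+\kappa\xi_{t-h},\qquad \epsilon_t=e_t+\kappa e_{t-h},\qquad x_t=b_t+e_t.$$
Then $\mathbb E(x_tb_tb_{t+h}\epsilon_{t+h})=h^{-2\alpha}$. This one lag contributes a term of order $T^{-1-2\alpha}$ to an average over $\mathcal H$, which is much larger than $T^{-1-3\alpha}$.

## 3 Theoretical Properties

Each group is divided into cells. There are group innovations $\xi_{t,g}$ and $\eta_{t,g}$, and innovations $e_{t,I}$ for each cell $I$. They may be vectors, they are all mutually independent, and each sequence is identically distributed over $t\in\mathbb Z$. For a function $U_k$ of the innovations, $U_k'$ denotes its value when all innovations dated $0$ are replaced by independent copies. We write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|$ for the Euclidean norm.

### 3.1 Main assumptions

Fix $M,K\ge1$, $p\ge0$, $\alpha\ge1/2$, $w\ge4$ and $A>1$. Let $\mathcal P$ be the class of models (2.1) that satisfy the following conditions.

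**A1.** The absolute row and column sums of each $W_{0m}$ are at most 1. Also $\sum_{j,m}|\delta_{jm}|\le1-1/A$ and $|\beta|\le A$, and $y_t$ is the stationary solution.

**A2.** Groups have at most $AN/G$ units and cells have at most $A$ units. For a unit $i$ in cell $I$ of group $g$:

- $b_{t,g}$ is a function of $(\xi_{s,g})_{s\le t}$;
- $\epsilon_{t,i}$ is a function of $(\eta_{s,g},e_{s,I})_{s\le t}$, and $\mathbb E(\epsilon_{t,i}\mid\eta)=0$;
- $x_{t,i}$ is a function of $(\xi_{s,g},\eta_{s,g},e_{s,I})_{s\le t}$.

These functions may differ across groups and units, but not across time.

**A3.** There are scales $s_i\ge1$ with $\sum_is_i^2\le AN$, and numbers $\phi_k\ge0$, such that every entry $U_t$ of $b_{t,g}$, $\epsilon_{t,i}$ or $x_{t,i}/s_i$ satisfies
$$\|U_t\|_{2w}\le A,\qquad\|U_k-U_k'\|_{2w}\le\phi_k,\qquad\sum_{k\ge m}\phi_k\le A(1+m)^{-\alpha}\quad(m\ge0).$$

**A4.** (Identification) With $\Pi_i={\rm cov}(b_{t,g(i)},z_{t,i})$, the smallest eigenvalue of $N^{-1}\sum_i\Pi_i^\top\Pi_i$ is at least $1/A$.

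As in Lam and Qian, A2 drives the instruments and the errors by independent innovations. The cell structure is our specification of weak cross-sectional dependence. Assumption A3 is their dependence condition M3, except that the scales of the covariates are bounded only in mean square. Assumption A4 is a normalized form of their condition M4, restricted to each unit's own instrument.

### 3.2 Main results

Define
$$r=(NT)^{-1/2}+G^{-1/2}T^{-3/2-\alpha}+T^{-1-3\alpha}.$$

**Theorem 1.** *There are positive constants $A_0,N_0,c$, depending only on $(M,K,p,\alpha,w)$, with the following property. If $A\ge A_0$, $N\ge N_0$, $1\le G\le N/2$ and $T\ge1$, then for every $j,m$ and every estimator $\check\delta_{jm}$,*
$$\sup_{P\in\mathcal P}P\big(|\check\delta_{jm}-\delta_{jm}|\ge cr\big)\ge1/3 .$$
*Moreover, every rule for deciding the sign of $\delta_{jm}$ errs with probability at least $1/3$ at some model in $\mathcal P$ with $|\delta_{jm}|\ge cr$.*

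The models used in the proof have $\mu=0$ and bounded instruments that are moving averages of order $p$. Their errors are normal, and independent and identically distributed over both units and time. The obstruction is a faint dependence between the covariates and errors at distant dates.

For the upper bound, put $\rho_T=0$ if $\alpha<1$, $\rho_T=T^{-4}\log^2T$ if $\alpha=1$, and $\rho_T=T^{-2-2\alpha}$ if $\alpha>1$.

**Theorem 2.** *Let $k_0$ be sufficiently large in terms of $(M,K,p,\alpha,A)$. There are constants $C,T_0$, depending only on these quantities and $k_0$, such that for all $N$, all $G$, all $T\ge T_0$ and all $x\ge1$,*
$$\sup_{P\in\mathcal P}P\big(|\hat\theta-\theta|>x(r+\rho_T)\big)\le C(x^{-1/2}+T^{-1}).$$

Call a sequence $a_T$ *attainable* if some estimator of $\theta$ has error $O_P(a_T)$ uniformly over $\mathcal P$.

**Theorem 3.** *Let $T\to\infty$ with $A\ge A_0$, $N\ge N_0$ and $G\le N/2$. Suppose that $1/2\le\alpha<1$, or that $\alpha\ge1$ and $G\le T^2$. Then $a_T$ is attainable if and only if $r=O(a_T)$. In particular, $(NT)^{-1/2}$ is attainable if and only if*
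$$N=O\big(\min\{GT^{2+2\alpha},\,T^{1+6\alpha}\}\big).$$

In the setting of Theorem 3, the same rate governs the selection of weight matrices. Suppose that all non-zero $|\delta_{jm}|$ exceed a known number $\Delta$ with $\Delta/r\to\infty$. Then thresholding $\hat\theta$ at $\Delta/2$ recovers the signs of all $\delta_{jm}$ with probability tending to one. By Theorem 1, no method does so uniformly when $\Delta<cr$.

### 3.3 Comparison and limitations

Groups of size $N^a$ correspond to the exponents $a=b$ in Assumptions R4 and R5 of Lam and Qian. Their Assumption R7 then forces $G=o(T^{1/2})$, so Theorem 3 covers this range for every $\alpha\ge1/2$.

For instance, take $\alpha=1/2$, $w=22$, $N=T^4$ and $G\asymp T^{1/4}$. These values satisfy R7 and their growth condition on $N$. The rate (1.1) is then $T^{-5/2+1/11}\log^{1/2}T$, whereas the minimax rate over $\mathcal P$ is the slower $T^{-17/8}$.

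This is not a literal counterexample to their theorem, because the assumptions differ. Their R5 asks that all eigenvalues of the instrument covariance be of order $N^b$. For $b>0$ this conflicts with the bounded variances in their R2, as a trace calculation shows, and in our examples only the non-zero eigenvalues have this order. Our lower bound also uses normally distributed first-stage coefficients. We do not prove it under the stronger restriction $\max_is_i=O(1)$.

We do not treat $\alpha<1/2$. For $\alpha\ge1$ and $G>T^2$ both bounds remain valid, but they need not match.

## References

Ablay, M., Xu, M. and Wang, E. (2026). When does $N$ buy precision? Heterogeneous responses to aggregate shocks in micro panels. arXiv:2611.00677.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13:225–235.

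Arkhangelsky, D. and Korovkin, V. (2021). On policy evaluation with aggregate time-series shocks. arXiv:1905.13660.

Cen, Z., Chen, Y. and Lam, C. (2025). Inference on dynamic spatial autoregressive models with change point detection. arXiv:2411.18773.

Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental variables. *Econometrica*, 72:295–306.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9:586–596.

Fernández-Val, I. and Lee, J. (2013). Panel data models with nonadditive unobserved heterogeneity: estimation and inference. *Quantitative Economics*, 4:453–481.

Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. *Economics Letters*, 101:285–287.

Lam, C. and Qian, C. (n.d.). Spatial lag model with time-lagged effects and spatial weight matrix estimation. Manuscript, London School of Economics.

Leeper, E. M., Walker, T. B. and Yang, S.-C. S. (2013). Fiscal foresight and information flows. *Econometrica*, 81:1115–1145.

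Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89:2663–2686.

Nakamura, E. and Steinsson, J. (2014). Fiscal stimulus in a monetary union: evidence from US regions. *American Economic Review*, 104:753–792.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

## 4 Appendix

Constants $C$ and $c$ may change from line to line. They never depend on $N$, $G$ or $T$.

### 4.1 Technical lemmas

Put $L=T+3p$ and $\kappa=L^{-\alpha}$, so that $\kappa L^{1/2}\le1$. A *state* is a pair $\varsigma_t=(f_t,\zeta_t)\in[-1,1]\times[-2,2]$. In Lemmas 1 and 2 the states are held fixed.

For $\tau>0$ and $|\lambda|\le1$, set $\Delta=\lambda\tau$ and $\chi_t=\zeta_t+\lambda f_t$, and define
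$$H_{ts}=\begin{cases}\tau f_t\zeta_s,&t<s,\\ -\Delta(f_t^2+4),&t=s,\\ -(\tau\zeta_t+2\Delta f_t)f_s,&t>s.\end{cases}$$
Note that $|H_{ts}|\le5\tau$.

**Lemma 1.** *Let $(v_t,u_t)$ be jointly centred normal. Suppose that each of the two sequences is i.i.d. $N(0,4)$, and that ${\rm cov}(v_t,u_s)=H_{ts}$ for $|t-s|\le L$. Let $\pi$ be an independent standard normal variable, and put*
$$R_t=\pi f_t+v_t,\qquad Y_t=\Delta R_t+u_t.\tag{4.1}$$
*On any $L$ consecutive dates, the law of $(R,Y)$ depends only on $\tau$, on $\Delta^2$, and on the values of $(f_t,\chi_t)$ at those dates.*

*Proof.* The vector $(R,Y)$ is centred normal, and ${\rm var}(R)=\Sigma:=ff^\top+4\mathbf I$. The matrix ${\rm cov}(R,Y)=\Delta\Sigma+H$ has $(t,s)$ entry $\tau f_t\chi_s$ for $t<s$, zero for $t=s$, and $-\tau\chi_tf_s$ for $t>s$. It is antisymmetric, so $H+H^\top=-2\Delta\Sigma$. Hence
$${\rm var}(Y)=\Delta^2\Sigma+\Delta(H+H^\top)+4\mathbf I=4\mathbf I-\Delta^2\Sigma.\qquad\square$$

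The next lemma turns a moving average with small coefficients into exact white noise while keeping its dependence small.

**Lemma 2.** *Let $n_t$ and $o_{t,k}$, $0\le k\le L$, be independent standard normal shocks dated $t$. Fix $\ell\in\{0,L\}$, and let $U_t=\sum_{l=t-L}^ta_{tl}n_l$, where $a_{tl}$ is a function of $(t-l,\varsigma_t,\varsigma_{l+\ell})$ with $|a_{tl}|\le\kappa/(4L)$. With $\Omega_{ts}={\rm cov}(U_t,U_s)$, define*
$$\mathcal W[U_t]=U_t+L^{-1/2}\sum_{k=1}^Lo_{t,k}-L^{1/2}\sum_{k=1}^L\Omega_{t,t-k}\,o_{t-k,k}+d_t\,o_{t,0},$$
*where $d_t=(1-\Omega_{tt}-L\sum_{k=1}^L\Omega_{t,t-k}^2)^{1/2}$. Then:*

(a) *The variables $\mathcal W[U_t]$ are i.i.d. $N(0,2)$.*

(b) *For $1\le k\le L$, at most two shocks dated $t-k$ enter $\mathcal W[U_t]$, with coefficients at most $\kappa/L$ in absolute value. Earlier shocks do not enter.*

(c) *Changing one state $\varsigma_{t'}$ changes the coefficient vector of $\mathcal W[U_t]$, in Euclidean norm, by at most $C\kappa$ if $t'=t$ and by at most $C\kappa/L$ if $0<|t'-t|\le L$. Other states have no effect.*

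*Proof.* We have $|\Omega_{ts}|\le\kappa^2/(8L)$, so $d_t^2\ge1/2$. The variance of $\mathcal W[U_t]$ is 2 by the choice of $d_t$. For $1\le k\le L$, the shock $o_{t-k,k}$ occurs only at dates $t-k$ and $t$. It contributes $-\Omega_{t,t-k}$ to their covariance, which cancels the contribution of $U$. Covariances beyond lag $L$ vanish. This proves (a). Part (b) follows from $L^{1/2}|\Omega_{ts}|\le\kappa^2L^{-1/2}\le\kappa/L$.

For (c), consider the vectors $a=(a_{tl})_l$ and $a^*=L^{1/2}(\Omega_{t,t-k})_{1\le k\le L}$. The coefficient $d_t=(1-|a|^2-|a^*|^2)^{1/2}$ is a Lipschitz function of them on their range, so it suffices to bound their changes. Both have norm at most $\kappa$, which settles the case $t'=t$.

If $t'\ne t$, at most one entry of $a$ changes. For $s\ne t'$, at most one term of $\Omega_{ts}=\sum_la_{tl}a_{sl}$ changes, by $O(\kappa^2/L^2)$. The remaining entry $\Omega_{tt'}$ changes by $O(\kappa^2/L)$. Thus $a^*$ changes by at most $C\kappa^2L^{-1/2}\le C\kappa/L$. Only states dated in $[t-L,t+L]$ appear in these vectors. $\square$

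For a set $\mathcal J$ of innovations, let $\mathbb E_{\mathcal J}$ integrate them out, and put $D_{\mathcal J}U=U-\mathbb E_{\mathcal J}U$. Let $U^{\mathcal J}$ be $U$ with these innovations replaced by independent copies. Then
$$\|D_{\mathcal J}U\|_q\le\|U-U^{\mathcal J}\|_q\le2\|D_{\mathcal J}U\|_q .$$
If $\mathcal J\subset\mathcal J'$, then $D_{\mathcal J}=D_{\mathcal J}D_{\mathcal J'}$, and so $\|U-U^{\mathcal J}\|_q\le4\|U-U^{\mathcal J'}\|_q$.

The last lemma is standard. Its case $U=V$ is the inequality of Efron and Stein (1981).

**Lemma 3.** *If $U,V\in L^2$ are functions of countably many independent blocks $\mathcal J_k$, then*
$$|{\rm cov}(U,V)|\le\sum_k\|D_{\mathcal J_k}U\|_2\|D_{\mathcal J_k}V\|_2 .$$

*Proof.* Reveal the blocks one at a time. The covariance is the sum of the inner products of the martingale differences of $U$ and $V$. The $k$th differences are conditional expectations of $D_{\mathcal J_k}U$ and $D_{\mathcal J_k}V$. Apply the Cauchy–Schwarz and Jensen inequalities. $\square$

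### 4.2 Proof of theorems

**Proof of Theorem 1.**

*Step 1: three scalar constructions.* Each group has its own i.i.d. states, with $f_t$ uniform on $[-1,1]$. Each cell has its own coefficient $\pi$ and its own processes $(v,u)$, and $(R,Y)$ is defined by (4.1). The innovation $e_t$ of a cell consists of independent standard normal variables $n_t,n_t',n_t'',n_t'''$, together with fresh shocks $o_{t,k}$ for each use of $\mathcal W$.

Let $\psi$ be the density proportional to $(1-|x|)_+^{2w}$, and let $c_1\le1/(2M)$ be a small constant. Each construction below has two versions, one for each sign of $\Delta$.

*Construction 0.* Let $\xi_t=f_t$, $v_t=2n_t$, $u_t=2n_t'$ and $\Delta=\pm c_1(NL)^{-1/2}$.

*Construction 1.* Take $\tau=\kappa/(20L)$ and $\lambda=\pm c_1(GL)^{-1/2}$, so that $|\Delta|\asymp G^{-1/2}T^{-3/2-\alpha}$. Let $\zeta_t$ have density $\psi$ and be independent of $f_t$. Set $\xi_t=f_t$, $\eta_t=\zeta_t$ and
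$$\begin{aligned}
v_t&=f_tn_t+(2-f_t^2)^{1/2}n_t''+\mathcal W\Big[\sum_{s=t-L}^tH_{ts}n_s'\Big],\\
u_t&=n_t'+n_t'''+\mathcal W\Big[\tau\zeta_t\sum_{s=t-L}^{t-1}n_s\Big].
\end{aligned}$$
The process $u$ does not involve $\xi$.

*Construction 2.* Take $\tau=\kappa^2/(20L)$ and $\lambda=\pm c_1\kappa$, so that $|\Delta|\asymp T^{-1-3\alpha}$. Now let $\chi_t$ have density $\psi$ and be independent of $f_t$, and put $\zeta_t=\chi_t-\lambda f_t$.

We realize this law with $\zeta_t$ announced $L$ periods early. Let $F(\cdot\mid\zeta)$ be the conditional distribution function of $f_t$ given $\zeta_t$. Take independent uniform variables $V_t$ on $[0,1]$, and set
$$\xi_t=(\zeta_{t+L},V_t),\qquad f_t=F^{-1}(V_t\mid\zeta_t).$$
Define
$$\begin{aligned}
v_t&=\mathcal W\Big[\sum_{s=t-L}^tH_{ts}n_s'\Big]+\mathcal W\Big[\kappa^{-1}\sum_{s=t+1}^{t+L}H_{ts}n_{s-L}\Big],\\
u_t&=n_t'+\kappa n_{t-L}+(3-\kappa^2)^{1/2}n_t''.
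\end{aligned}$$
For $s>t$, the coefficient $H_{ts}$ involves only $f_t$ and $\zeta_s$. Hence $v_t$ is a function of innovations dated at most $t$.

The announcement has little effect on $f_t$. More precisely,
$$\|f_t-(2V_t-1)\|_{2w}\le C\kappa.\tag{4.2}$$
Indeed, the conditional density of $f_t$ at $x\in[-1,1]$ is proportional to $\psi(\zeta_t+\lambda x)$, and $|\zeta_t+\lambda x-\chi_t|\le2\kappa$. If $1-|\chi_t|\ge4\kappa$, this density is therefore within $C\kappa/(1-|\chi_t|)$ of $1/2$. Since $V_t=F(f_t\mid\zeta_t)$, we get
$$|f_t-(2V_t-1)|\le C\kappa/(1-|\chi_t|).$$
The same bound is trivial if $1-|\chi_t|<4\kappa$. As $\mathbb E(1-|\chi_t|)^{-2w}<\infty$, (4.2) follows.

In Constructions 1 and 2, every argument of $\mathcal W$ meets the conditions of Lemma 2. Given the states, $v$ and $u$ are therefore each i.i.d. $N(0,4)$. For $|t-s|\le L$, the shocks $n'$ give ${\rm cov}(v_t,u_s)=H_{ts}$ when $s\le t$, and the shocks $n$ give the same identity when $s>t$. So the hypotheses of Lemma 1 on $(v,u)$ hold.

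*Step 2: embedding in (2.1).* Suppose first that $K=1$. Form $\lfloor N/2\rfloor$ cells $\{i,i'\}$ and spread them evenly over the groups. A spare unit gets a zero covariate, an independent $N(0,4)$ error and no links.

Assign the labels $(m,k)\in\{1,\dots,M\}\times\{0,\dots,p\}$ evenly to the cells. For a cell with label $(m,k)$, put $(W_{0m})_{i'i}=1$. All other entries of the weight matrices are zero. For the given lag $j$, let $\delta_{jm}=\Delta$ for all $m$. Let the other spatial coefficients vanish, and take $\mu=0$ and $\beta=1$.

The instrument is $b_t=f_t+\dots+f_{t-p}$. In a cell with label $(m,k)$, let $\epsilon_{t,i}$ be a fresh $N(0,4)$ variable included in $e_t$, and set
$$x_{t,i}=R_{t-k}-\epsilon_{t,i},\qquad x_{t,i'}=f_t,\qquad\epsilon_{t,i'}=u_{t-k-j}.$$
The solution of (2.1) is
$$y_{t,i}=R_{t-k},\qquad y_{t,i'}=Y_{t-k-j}+f_t.\tag{4.3}$$
If $K>1$, let each further covariate equal its own instrument and have coefficient zero. These instruments are independent i.i.d. uniform sequences included in $\xi$.

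*Step 3: the assumptions.* Let $\mathcal G$ be the set of coefficient arrays $(\pi)$ such that, for each label, the empirical second moment matrix of $(\pi,1)$ is within $1/2$ of the identity in operator norm. Fix an array in $\mathcal G$. Assumptions A1 and A2 hold for $A\ge3$.

For A3, give both units of a cell the scale $1+|\pi|$. The moment bounds are immediate. Resampling the innovations dated $0$ changes the normal shocks dated $0$ and the state $\varsigma_0$. In Construction 2 it also changes $\varsigma_L$. Given the old and new states, the resulting changes in $v$ and $u$ are centred normal. The embedding delays each process by at most $2p$ periods. By Lemma 2(b), Lemma 2(c) and (4.2), we may therefore take
$$\phi_k=C\,\mathbf 1\{k\le2p\}+C\kappa\,\mathbf 1\{L\le k\le L+2p\}+\frac{C\kappa}L\,\mathbf 1\{k\le2L+2p\}.$$
For $m>2p$, the tail sum is at most $C\kappa\mathbf 1\{m\le2L+2p\}$, which is $O((1+m)^{-\alpha})$. The full sum is bounded, so A3 holds.

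For A4, take any vector $\theta^*=(\delta^*,\beta^*)$. In a cell with label $(m,k)$, the first entry of $\Pi_{i'}\theta^*$ is
$$\frac13\Big(\pi\sum_{l=0}^{p-k}\delta^*_{lm}+\beta_1^*\Big),$$
and the remaining entries are $\beta_2^*/3,\dots,\beta_K^*/3$. By the definition of $\mathcal G$,
$$\frac1N\sum_i|\Pi_i\theta^*|^2\ge c\sum_{m,k}\Big(\sum_{l=0}^{p-k}\delta^*_{lm}\Big)^2+c|\beta^*|^2\ge c'|\theta^*|^2 .$$
Thus the model belongs to $\mathcal P$ once $A\ge A_0$.

*Step 4: testing.* Draw the coefficients $\pi$ independently from $N(0,1)$. For $N\ge N_0$, the array lies in $\mathcal G$ with probability at least $11/12$. Let $\bar P_+$ and $\bar P_-$ be the resulting laws of the data for the two signs of $\Delta$.

By (4.3), the data are a fixed function of $(f,R,Y)$ on the $L$ dates $1-3p,\dots,T$, and of independent variables whose law does not involve $\Delta$. We claim that the total variation distance between $\bar P_+$ and $\bar P_-$ is at most $1/6$ when $c_1$ is small.

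In Construction 0 the Kullback–Leibler divergence is at most $CNL\Delta^2=Cc_1^2$, and Pinsker's inequality applies.

In the other two constructions the cells are independent given the states. By Lemma 1, it suffices to compare the laws of the $GL$ independent pairs $(f_t,\chi_t)$. In Construction 1 we have $\chi_t=\zeta_t+\lambda f_t$, and $\psi^{1/2}$ is Lipschitz with compact support. The squared Hellinger distance is thus at most $C\lambda^2$ for each pair, and at most $CGL\lambda^2=Cc_1^2$ in total. In Construction 2 the two laws coincide, so $\bar P_+=\bar P_-$. This proves the claim.

Any rule for the sign therefore errs with probability at least $5/12$ under one of the two mixtures. After discarding $\mathcal G^c$, it errs with probability at least $1/3$ for some array in $\mathcal G$. Choose the construction with the largest $|\Delta|$, which is at least $cr$. This proves the second assertion. Applying it to the sign of $\check\delta_{jm}$ gives the first. $\square$

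**Proof of Theorem 2.**

*Step 1: reduction.* Choose $\varrho>1$ with $\varrho^p(1-1/A)<1$. A Neumann series for the inverse of the lag polynomial gives
$$y_t=\text{const}+\sum_{k\ge0}\Psi_k(X_{t-k}\beta+\epsilon_{t-k}).$$
By A1, the matrix with entries $\sum_k\varrho^k|(\Psi_k)_{il}|$ has bounded row and column sums. Hence each entry of $z_{t,i}$ is a constant plus a linear combination of the entries of $x_{t-k,l}$ and $\epsilon_{t-k,l}$, with coefficients bounded by $\varrho^{-k}\Lambda_{il}$. Here $\Lambda$ is a non-negative matrix with bounded row and column sums and $\Lambda_{ii}\ge1$. Put $\sigma_i=\sum_l\Lambda_{il}s_l$. Then $\sigma_i\ge s_i$ and $\sum_i\sigma_i^2\le CN$.

Convolving $\phi$ with a geometric sequence preserves the order of its tail sums. Lemma 3 therefore gives
$$\tilde\Pi_i:=\mathbb E\,\tilde b_{t,g(i)}\tilde z_{t,i}^\top=2\Pi_i+O(\sigma_ik_0^{-\alpha}),$$
with a constant that does not depend on $k_0$. Also $\Pi_i=O(\sigma_i)$. For large $k_0$, the smallest eigenvalue of $J=N^{-1}\sum_i\tilde\Pi_i^\top\tilde\Pi_i$ is thus at least $2/A$.

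Fix such a $k_0$. From now on all series are differenced, and we drop tildes and group subscripts. The series have mean zero, and the entries of $b_t$, $\epsilon_{t,i}$ and $z_{t,i}/\sigma_i$ are bounded in $L^8$. We can enlarge $\phi$, keeping tail sums of order $(1+m)^{-\alpha}$, so that each such entry $U_t$ satisfies
$$\|U_t-U_t^{\mathcal J}\|_8\le\phi_{t-n}\tag{4.4}$$
for every set $\mathcal J$ of innovations dated $n$. Here $\phi_k=0$ for $k<0$. When $\mathcal J=\{e_{n,I}\}$, the change in an entry of $z_{t,i}$ is at most $\phi_{t-n}\sum_{l\in I}\Lambda_{il}s_l$ in $L^8$.

Fix $h\in\mathcal H$ and define
$$\gamma_h=\sum_{k\ge0}\phi_k\phi_{h+k},\qquad\nu_h=\sum_{k\ge0}\phi_k\phi_{h+k}\sum_{l=0}^k\phi_{h+l},\qquad\omega_n=\sum_{t\in\mathcal T}(\phi_{t-n}+\phi_{t+h-n}).$$
Since $\omega_n\le C$ and $\sum_n\omega_n\le CT$, we have $\sum_n\omega_n^2\le CT$.

Let $\hat J_h$ and $S_h$ be the averages, over $i\le N$ and $t\in\mathcal T$, of $z_{t,i}b_t^\top b_{t+h}z_{t+h,i}^\top$ and $z_{t,i}b_t^\top b_{t+h}\epsilon_{t+h,i}$ respectively. Then $\hat\theta_h-\theta=\hat J_h^{-1}S_h$ whenever the inverse exists.

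*Step 2: the matrix $\hat J_h$.* By (4.4) and Hölder's inequality, resampling date $n$ changes an entry of $\hat J_h$ by at most $C\omega_n/T$ in $L^2$. Lemma 3 bounds its variance by $C/T$. Applied to the entries of $z_{t,i}b_t^\top$ and $b_{t+h}z_{t+h,i}^\top$, the same lemma gives $\mathbb E\hat J_h-J=O(\gamma_h)=O(T^{-1/2})$. Hence, outside an event of probability at most $C/T$, the matrix $\hat J_h$ is invertible and
$$|\hat\theta_h-\theta|\le A|S_h|.\tag{4.5}$$

Each entry of $S_h$ is a sum of $K$ terms of the form
$$S=\frac1{N|\mathcal T|}\sum_{i,t}q_{t,i}\,b_{t+h}\,\epsilon_{t+h,i}.$$
Here $b$ now denotes one coordinate of the instrument, and $q_{t,i}$ is $b_t$ times an entry of $z_{t,i}$. For $\mathcal J$ dated $n$ we have $\|D_{\mathcal J}q_{t,i}\|_4\le C\sigma_i\phi_{t-n}$. Let $\mathbb E_e$ integrate out all cell innovations. We bound $S-\mathbb E_eS$, $\mathbb E_eS-\mathbb ES$ and $\mathbb ES$ in turn.

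*Step 3: cell noise.* Resampling $e_{n,I}$ leaves $b$ unchanged and affects only the errors in $I$. Since $\Lambda$ has bounded column sums,
$$\|D_{\{e_{n,I}\}}S\|_2\le\frac{C\omega_n}{NT}\Big(\sum_i\sum_{l\in I}\Lambda_{il}s_l+\sum_{i\in I}\sigma_i\Big)\le\frac{C\omega_n}{NT}\sum_{i\in I}\sigma_i .$$
Cells have bounded size. So Lemma 3, applied conditionally on $(\xi,\eta)$, gives
$$\|S-\mathbb E_eS\|_2\le C(NT)^{-1/2}.\tag{4.6}$$

*Step 4: group noise.* We have
$$\mathbb E_eS=\frac1{N|\mathcal T|}\sum_{i,t}b_{t+h}\Gamma_{t,i},\qquad\Gamma_{t,i}=\mathbb E_e(q_{t,i}\epsilon_{t+h,i}).$$
By A2, $\Gamma_{t,i}$ is a conditional covariance. Apply Lemma 3 conditionally, with one block for the cell innovations of each date. The Hölder and Jensen inequalities then give
$$\|\Gamma_{t,i}\|_{8/3}\le C\sigma_i\gamma_h .$$
The terms of $z_{t,i}$ that come from other cells are conditionally independent of $\epsilon_{t+h,i}$, so they contribute nothing to $\Gamma_{t,i}$. Thus $\Gamma_{t,i}$ is a function of $\eta_{\cdot,g(i)}$ and $(\xi_{s,g(i)})_{s\le t}$ alone.

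Put $P_n=\mathbb E(\cdot\mid\xi_s,s\le n)-\mathbb E(\cdot\mid\xi_s,s<n)$. Then
$$b_{t+h}=\sum_{k\ge0}P_{t+h-k}b_{t+h},\qquad\|P_{t+h-k}b_{t+h}\|_8\le\phi_k .$$
For fixed $k<h$, the variables $\Gamma_{t,i}P_{t+h-k}b_{t+h}$ are martingale differences in $t$, for the filtration generated by $\eta$ and $(\xi_s)_{s\le t+h-k}$. For $k\ge h$ we use the triangle inequality. Since $\alpha\ge1/2$,
$$\Big\|\sum_{t\in\mathcal T}b_{t+h}\Gamma_{t,i}\Big\|_2\le C\sigma_i\gamma_h\big(T^{1/2}+Th^{-\alpha}\big)\le C\sigma_i\gamma_hT^{1/2}.$$
The contributions of different groups are independent, and $\sum_g(\sum_{i\in g}\sigma_i)^2\le CN^2/G$. Therefore
$$\|\mathbb E_eS-\mathbb ES\|_2\le C\gamma_h(GT)^{-1/2}.\tag{4.7}$$

*Step 5: bias.* Define $Q_n$ in the same way as $P_n$, with $(\eta,e)$ in place of $\xi$. Expanding both factors gives the absolutely convergent series
$$\mathbb E(q_{0,i}b_h\epsilon_{h,i})=\sum_{k,l\ge-h}\mathbb E\big(q_{0,i}\,P_{-k}b_h\,Q_{-l}\epsilon_{h,i}\big).$$
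The instrument and the error use separate innovations. So the product $P_{-k}b_h\,Q_{-l}\epsilon_{h,i}$ integrates to zero over $\xi_{-k}$, and also over $(\eta_{-l},e_{-l})$. We may therefore replace $q_{0,i}$ by $D_{\mathcal J}q_{0,i}$, with $\mathcal J$ equal to either of these sets.

The $(k,l)$ term is then at most $C\sigma_i\min(\phi_k,\phi_l)\phi_{h+k}\phi_{h+l}$ in absolute value. This vanishes unless $k,l\ge0$. By symmetry in $k$ and $l$, and by stationarity,
$$|\mathbb ES|\le C\nu_h.\tag{4.8}$$

*Step 6: most lags are good.* Write ${\rm ave}$ for the average over $h\in\mathcal H$. For every $k\ge0$ we have ${\rm ave}\,\phi_{h+k}\le CT^{-1-\alpha}$. In particular, ${\rm ave}\,\gamma_h\le CT^{-1-\alpha}$.

For $D=1,2,4,\dots$, put
$$U_D(h)=\sum_{D\le k+1<2D}\phi_k\phi_{h+k},\qquad V_D(h)=\sum_{0\le l<2D}\phi_{h+l}.$$
Then $\nu_h\le\sum_DU_D(h)V_D(h)$, and
$${\rm ave}\,U_D\le CD^{-\alpha}T^{-1-\alpha},\qquad{\rm ave}\,V_D\le C\min(D,T)\,T^{-1-\alpha}.$$
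Subadditivity of the square root and the Cauchy–Schwarz inequality give
$${\rm ave}\,\nu_h^{1/2}\le CT^{-1-\alpha}\sum_D\{D^{-\alpha}\min(D,T)\}^{1/2}.$$
The last sum is $O(T^{(1-\alpha)/2})$ if $\alpha<1$, $O(\log T)$ if $\alpha=1$, and $O(1)$ if $\alpha>1$. Hence ${\rm ave}\,\nu_h^{1/2}\le C(T^{-1-3\alpha}+\rho_T)^{1/2}$. Together with (4.6)–(4.8), this yields
$${\rm ave}\;\mathbb E|S_h|^{1/2}\le C(r+\rho_T)^{1/2}.$$

By (4.5) and Markov's inequality, the expected fraction of lags with $|\hat\theta_h-\theta|>x(r+\rho_T)$ is at most $C(x^{-1/2}+T^{-1})$, for every $x>0$. If a coordinate of the median errs by more than $x(r+\rho_T)$, this fraction is at least $1/2$. A second use of Markov's inequality completes the proof, since the dimension of $\theta$ is fixed. $\square$

**Proof of Theorem 3.** If $\alpha<1$, then $\rho_T=0$. If $\alpha\ge1$ and $G\le T^2$, then $r\ge T^{-5/2-\alpha}$, and so $\rho_T=o(r)$. In both cases Theorem 2 shows that $r$ is attainable. Theorem 1 shows that $a_T$ is not attainable when $r/a_T$ is unbounded. Finally, $r=O((NT)^{-1/2})$ holds exactly when $N=O(GT^{2+2\alpha})$ and $N=O(T^{1+6\alpha})$. $\square$
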